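# A third-order barrier for fixed-point iterations in multibody dynamics with contact and small friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu and Hart proposed two fixed-point iterations with convex subproblems for rigid-body time stepping with polyhedral friction cones. They stated that both converge linearly at small friction whenever the configuration can be disassembled. We show that this is false, and we determine the order of accuracy that the iterations do reach. For every fixed disassemblable configuration and load, the $k$th iterate of either algorithm, started from zero, lies within $O(\mu^{\min\{k,3\}})$ of the set of velocity solutions as the friction coefficient $\mu$ tends to zero, uniformly in $k$. We construct a single mechanism, with planar contacts, ideal joints and some positive gaps, on which both algorithms stay at distance at least $\frac12\mu^{\min\{k,3\}}$ for every $k\ge1$ and every sufficiently small $\mu>0$. The first algorithm already fails to converge for one planar body with three contacts. Linear convergence at small friction does hold if the velocity solution is also assumed to be unique.

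**Subject Index** 70E55, 74M10, 74M15, 90C33

## 1. Introduction

Impulse-velocity schemes for rigid bodies with Coulomb friction require the solution of a linear complementarity problem at each time step [3, 15]. The problem is solvable, but it is not convex, and it is attractive to replace it by a sequence of convex programs. Anitescu and Hart [2] gave two algorithms of this kind. The first, LCP1, freezes the slip speeds in one term of the contact law and solves a quadratic program. The second, LCP2, follows this with another quadratic program, which restores the noninterpenetration constraints.

Theorems 5 and 6 of [2] assert that both iterations are contractions when the friction coefficient $\mu$ is small and the configuration can be disassembled. The argument there gives a contraction factor proportional to $\mu$. The error after $k$ iterations would therefore be $O(\mu^k)$.

In this work we show that, for fixed disassemblable data and polyhedral cones, the worst-case distance from the $k$th iterate to the set of velocity solutions has exact order

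$$\mu^{\min\{k,3\}}\qquad(\mu\downarrow0)$$

for both algorithms. Each of the first three iterations gains a power of $\mu$, and in the worst case all later iterations gain nothing. The upper bound (Theorem 2) allows redundant, sticking and degenerate contacts. The lower bound (Theorem 3) is attained by one jointed mechanism, none of whose data depend on $\mu$ or $k$. For this mechanism, no accumulation point of either algorithm is a solution. We also show that LCP1 oscillates forever, at every small friction coefficient, for a spinning washer that touches a floor and two pegs (Theorem 1).

The decomposition behind LCP1 was developed for circular cones by Cadoux [6] and by Acary, Cadoux, Lemaréchal and Malick [1], who used it to prove existence of solutions. Recent solvers update the same slip term within other outer loops and assess the result by experiment [4, 14]. It is known that redundant constraints with sliding friction can make the motion nonunique [5, 7], and we do not claim that phenomenon as new. Nonuniqueness rules out a contraction, but it leaves open whether the iterates approach the solution set, and how closely. We know of no earlier sharp answer to that question. Our error bound combines the classical approximation by problems with given friction [11] with Nadler's argument for set-valued contractions [10]. The behavior of the washer is analogous to overflow oscillation in digital filters with saturation [9].

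## 2. The time-stepping subproblem and the two algorithms

### 2.1. Model constraints

We restrict velocities to the subspace allowed by the linearized joint constraints. On it we choose coordinates $v\in\mathbb R^n$ in which the kinetic energy is $\frac12\|v\|^2$. The *free velocity* $f$ is the velocity at the end of the step if no contact acts; it contains the load.

Contact $j$ has a normal $n_j$, a gap term $\Delta_j\ge0$, and a nonempty finite set $D_j=-D_j$ of tangent vectors. We write

$$g_j(v)=n_j^Tv+\Delta_j,\qquad \Lambda_j(v)=\max_{d\in D_j}d^Tv$$

for its gap and its slip speed. The maximal dissipation conditions say that the tangential impulse belongs to $-\mu c_j\,\partial\Lambda_j(v)$, where $c_j$ is the normal impulse. The complementarity problem (2.7–2.8) of [2] is therefore

$$v=f+\sum_jc_j(n_j-\mu\tau_j),\qquad \tau_j\in\partial\Lambda_j(v),\qquad 0\le c_j\perp g_j(v)\ge0. \tag{2.1}$$

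We denote by $\mathcal S_\mu$ the set of velocities that solve (2.1). Unequal friction coefficients with fixed positive ratios are covered by rescaling the sets $D_j$.

A *configuration* is a choice of $f$, $n_j$, $\Delta_j$ and $D_j$. It is *disassemblable* if there is a vector $e$ with $n_j^Te\ge1$ for every $j$. As explained in [2], this means that the friction cone is pointed at $\mu=0$.

*Notation.* All configurations below are disassemblable. The letter $C$, and the constants implied by $O(\cdot)$, depend only on the configuration, and never on $\mu$ or on the iteration number. "For small $\mu$" means for all $\mu\in(0,\mu_0]$, where $\mu_0>0$ depends only on the configuration. We write $\nabla u_k=u_k-u_{k-1}$ and $t^\pm=\max\{\pm t,0\}$.

### 2.2. The fixed-point iterations

Define

$$\chi_1(u)=\operatorname*{argmin}_v\left\{\tfrac12\|v-f\|^2:\ g_j(v)\ge\mu\big(\Lambda_j(v)-\Lambda_j(u)\big)\ \ \forall j\right\}, \tag{2.2}$$

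$$R(u)=\operatorname*{argmin}_v\left\{\tfrac12\|v-f\|^2:\ g_j(v)\ge0,\ \ \Lambda_j(v)\le\Lambda_j(u)\ \ \forall j\right\}, \tag{2.3}$$

and $\chi_2=R\circ\chi_1$. In the notation of [2], $\chi_1(u)=P_1(\mu\Lambda(u))$ and $R=P_2\circ\Lambda$. Algorithms LCP1 and LCP2 start from $v_0=0$ and iterate $\chi_1$ and $\chi_2$, respectively.

Both programs project $f$ onto a convex polyhedron that contains $0$. Their solutions thus lie in the ball $B=\{v:\|v\|\le\|f\|\}$ and are characterized by the optimality conditions. For (2.2), these are

$$\begin{gathered}v=f+\sum_jc_j(n_j-\mu\tau_j),\qquad\tau_j\in\partial\Lambda_j(v),\\ 0\le c_j\perp r_j(v,u):=g_j(v)-\mu\big(\Lambda_j(v)-\Lambda_j(u)\big)\ge0.\end{gathered}\tag{2.4}$$

For (2.3), they are

$$\begin{gathered}v=f+\sum_j(c_jn_j-\beta_j\tau_j),\qquad\tau_j\in\partial\Lambda_j(v),\\ 0\le c_j\perp g_j(v)\ge0,\qquad 0\le\beta_j\perp\Lambda_j(u)-\Lambda_j(v)\ge0.\end{gathered}\tag{2.5}$$

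Hence $\mathcal S_\mu$ is the set of fixed points of $\chi_1$. Taking $\beta_j=\mu c_j$ shows that $R$ fixes every point of $\mathcal S_\mu$.

Our examples have *planar* contacts, $D_j=\{\pm t_j\}$, for which the polyhedral cone is the exact Coulomb cone. We call $t_j^Tv$ the *slip*. Suppose that $t_j^Tv_k>0$ whenever $k\ge1$ and $t_j\ne0$. Then the conditions for $v_k=\chi_1(v_{k-1})$ become

$$v_k=f+\sum_jc_j(n_j-\mu t_j),\qquad 0\le c_j\perp r_j=g_j(v_k)-\mu\,t_j^T\nabla v_k\ge0. \tag{2.6}$$

### 2.3. Background

We use two standard facts.

**(P)** If a single-valued map has a convex domain and its graph is a finite union of convex polyhedra, then it is Lipschitz continuous [12].

**(H)** For each matrix $G$ there is a constant $K$ with the following property. If $Z=\{z\ge0:Gz=b\}$ is nonempty, then $\operatorname{dist}(z,Z)\le K\|Gz-b\|$ for every $z\ge0$. The constant does not depend on $b$ [8].

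In (2.3), the constraint matrix is fixed and $\mu$ does not appear. By (P), the map $R$ is therefore Lipschitz with a constant independent of $\mu$; see also [2, Theorem 4].

For $\chi_1$ we have weaker estimates. Let $\bar v$ be the frictionless solution, that is, the projection of $f$ onto $\{v:g_j(v)\ge0\ \forall j\}$.

**Lemma 1.** *For small $\mu$ and all $u,u'\in B$, the following hold.*

*(i) The multipliers in (2.4) satisfy $\sum_jc_j\le C$.*

*(ii) $\|\chi_1(u)-\chi_1(u')\|^2\le C\mu\|u-u'\|$.*

*(iii) $\|\chi_1(u)-\bar v\|^2\le C\mu$.*

*Proof.* Let $v=\chi_1(u)$. For small $\mu$ we have $(n_j-\mu\tau_j)^Te\ge\frac12$. Thus $\sum_jc_j\le2(v-f)^Te\le C$, which proves (i).

The function $r_j(\cdot,u)$ is concave and has supergradient $n_j-\mu\tau_j$ at $v$. By complementarity,

$$(v-f)^T(v'-v)\ge\sum_jc_j\,r_j(v',u)\quad\text{for every }v'. \tag{2.7}$$

If $v'=\chi_1(u')$, then $r_j(v',u)\ge\mu(\Lambda_j(u)-\Lambda_j(u'))\ge-C\mu\|u-u'\|$. Adding (2.7) to the same inequality with $u$ and $u'$ exchanged proves (ii).

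For $v'=\bar v$, (2.7) gives $(v-f)^T(\bar v-v)\ge-C\mu$. If $\bar c$ is a frictionless multiplier, then also

$$(\bar v-f)^T(v-\bar v)=\sum_j\bar c_j\,g_j(v)\ge-\mu\sum_j\bar c_j\Lambda_j(u)\ge-C\mu.$$

The sum of these two inequalities is (iii). $\square$

The contraction argument in [2] rests on its Theorem 3, which states that $P_1$ has a Lipschitz constant independent of $\mu$. That statement is drawn from [13]. Under the Mangasarian–Fromovitz condition, however, [13] compares a perturbed solution only with the unperturbed one. It does not give a Lipschitz estimate between two perturbed solutions. The next example shows that no such uniform constant exists in general.

## 3. An example of a one-body configuration on which LCP1 does not converge

Consider a homogeneous planar washer of unit mass, with inner radius $1$ and outer radius $\sqrt2$, centered at the origin. Its outer rim touches a floor at $(0,-\sqrt2)$. Its inner rim touches two fixed pegs at $(\pm1,1)/\sqrt2$.

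Let $(x,y)$ be the velocity of the center, and let $w$ be $\sqrt2$ times the angular velocity. In these coordinates the mass matrix is $M=\operatorname{diag}(1,1,\frac34)$, so $v-f$ is replaced by $M(v-f)$ in the momentum balance. We multiply the normal and the tangent at each peg by $\sqrt2$, which only rescales its impulse. The contacts are then as follows.

| Contact | Impulse | Gap | Slip |
|---|---|---|---|
| Pegs | $c_\pm$ | $\pm x+y$ | $-x\pm y+w$ |
| Floor | $c_0$ | $y$ | $x+w$ |

An upward translation opens all three contacts, so the configuration is disassemblable. We take $f=(1,-2,1)$, for which $\bar v=(0,0,1)$. By Lemma 1(iii), all slips of all LCP1 iterates with $k\ge1$ are positive for small $\mu$, and (2.6) applies.

Put

$$c_s=c_++c_-+c_0,\qquad c_d=c_+-c_-,\qquad\theta=c_++c_--c_0.$$

The momentum balance is

$$x=1+c_d+\mu\theta,\qquad y=-2+c_s-\mu c_d,\qquad\tfrac34(w-1)=-\mu c_s. \tag{3.8}$$

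Eliminating $c_s$ and $c_d$, and writing $w^\circ=1-\frac43(2\mu-\mu^2)$, we obtain

$$w=w^\circ+\tfrac43\left(\mu^3\theta-\mu y-\mu^2x\right). \tag{3.9}$$

**Lemma 2.** *For small $\mu$, the LCP1 iterates satisfy, for $k\ge1$,*

$$x_k=\mu\nabla y_k+2\mu(\nabla x_k)^+,\qquad y_k=\mu\nabla w_k+\mu|\nabla x_k|, \tag{3.10}$$

$$|x_k|+|y_k|=O(\mu^{\min\{k,4\}}). \tag{3.11}$$

*For $k\ge4$,*

$$\begin{aligned}\nabla x_k>0&\ \Longrightarrow\ c_0=1+O(\mu),&& w_k=w^\circ+O(\mu^4),\\ \nabla x_k<0&\ \Longrightarrow\ c_0=0,&& w_k=w^\circ+\tfrac83\mu^3+O(\mu^4).\end{aligned}\tag{3.12}$$

*Moreover, $\nabla x_4<0$ and $x_4<0$.*

*Proof.* By Lemma 1 and (3.8), we have $c_d=-1+O(\sqrt\mu)$ and $2c_++c_0=c_s+c_d=1+O(\sqrt\mu)$. Thus $c_->0$, and at least one of $c_+$ and $c_0$ is positive. The slacks in (2.6) therefore satisfy $r_-=0$ and $r_+r_0=0$. The table gives

$$r_++r_--2r_0=4\mu\nabla x,\qquad r_+-r_-=2(x-\mu\nabla y),\qquad r_0=y-\mu\nabla(x+w).$$

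The first identity implies $r_+=4\mu(\nabla x)^+$ and $r_0=2\mu(\nabla x)^-$. The other two then give (3.10).

Let $\varepsilon_k=|x_k|+|y_k|$. Since the iterates are bounded, (3.10) gives $\varepsilon_1=O(\mu)$. For $k\ge2$, (3.9) gives

$$|\nabla w_k|\le C(\mu^3+\mu\varepsilon_k+\mu\varepsilon_{k-1}). \tag{3.13}$$

Substituting in (3.10), we get $\varepsilon_k\le C\mu\varepsilon_{k-1}+C\mu^4$ for small $\mu$. This proves (3.11).

If $\nabla x_k>0$, then $c_+=0$, so $c_0=c_s+c_d=1+O(\mu)$ and $\theta=-2c_d-c_s=O(\mu)$. If $\nabla x_k<0$, then $c_0=0$, so $\theta=c_s=2+O(\mu)$. Now (3.12) follows from (3.9) and (3.11).

Finally, $w_1=1+O(\mu)$, and (3.13) gives $\nabla w_2=O(\mu^2)$ and $\nabla w_3=O(\mu^3)$. From (3.10) and (3.11) we find, in turn,

$$\begin{aligned}y_1&=\mu+O(\mu^2),&x_1&=O(\mu^2),\\ y_2&=O(\mu^3),&x_2&=-\mu^2+O(\mu^3),\\ y_3&=\mu^3+O(\mu^4),&x_3&=2\mu^3+O(\mu^4).\end{aligned}$$

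Since $x_4=O(\mu^4)$, we have $\nabla x_4<0$. Hence $x_4=\mu\nabla y_4=-\mu^4+O(\mu^5)<0$. $\square$

**Theorem 1.** *For every sufficiently small $\mu>0$, the washer has more than one velocity solution, and LCP1 does not converge. The floor impulse is $0$ for infinitely many $k$ and $1+O(\mu)$ for infinitely many $k$, and*

$$\limsup_{k\to\infty}w_k-\liminf_{k\to\infty}w_k\ge2\mu^3.$$

*Proof.* Set $x=y=0$ and take any $\theta\in[\frac12,\frac32]$. Then (3.8) gives $(c_+,c_-,c_0)=(\frac\theta4,1+\frac\theta4,1-\frac\theta2)+O(\mu)$. These impulses and all slips are positive, so we have a solution of (2.1). By (3.9), different values of $\theta$ give different velocities.

To study the iterates, we use the following observation. If a monotone sequence is the difference sequence of a bounded sequence, then it tends to $0$. We draw two consequences.

(a) Suppose that $\nabla x_k\le0$ for all $k>t$. By (3.10), for $k>t$,

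$$x_k=\mu\nabla y_k,\qquad y_k=\mu\nabla(w-x)_k.$$

On $k\ge t$, the sequence $x_k$ is nonincreasing with limit $0$, so $x_k\ge0$. Then $y_k$ is nondecreasing with limit $0$, so $y_k\le0$. Therefore $w_k-x_k$ is nonincreasing on $k\ge t$.

(b) Suppose that $\nabla x_k\ge0$ for all $k>t$. Put $Y=y+2x$ and $V=w+x+2Y$. By (3.10), for $k>t$,

$$x_k=\mu\nabla Y_k,\qquad Y_k=\mu\nabla V_k.$$

The same reasoning gives $x_k\le0$ and then $Y_k\ge0$. Therefore $V_k$ is nondecreasing on $k\ge t$.

Since $x_4<0$, the hypothesis of (a) fails for $t=4$. As $\nabla x_4<0$, both strict signs of $\nabla x_k$ occur among the indices $k\ge4$.

Assume that one of the two signs occurs only finitely often. Then there are $l>t\ge4$ such that $\nabla x_t$ and $\nabla x_l$ have opposite strict signs, and the sign of $\nabla x_t$ does not occur after $t$. We apply (3.11) and (3.12) at $t$ and at $l$. If $\nabla x_t>0$, then

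$$(w_l-x_l)-(w_t-x_t)=\tfrac83\mu^3+O(\mu^4)>0,$$

which contradicts (a). If $\nabla x_t<0$, then $V_l-V_t=-\frac83\mu^3+O(\mu^4)<0$, which contradicts (b).

Both signs therefore occur infinitely often, and the conclusions follow from (3.12). $\square$

## 4. Third-order accuracy of the iterations

We return to an arbitrary disassemblable configuration. Because the velocity solution need not be unique, we measure the error by the distance to $\mathcal S_\mu$.

### 4.1. An error bound

By (2.4), the vector $\chi_1(u)$ solves (2.1) exactly after the gaps are changed by $O(\mu\|\chi_1(u)-u\|)$. We show that this change can be undone at a proportional cost in the velocity, with a constant independent of $\mu$.

**Lemma 3.** *For small $\mu$, the set $\mathcal S_\mu$ is nonempty, and for all $u\in B$,*

$$\operatorname{dist}(\chi_i(u),\mathcal S_\mu)\le C\mu\|\chi_1(u)-u\|,\qquad i=1,2.$$

*Proof.* Since $R$ is Lipschitz and fixes $\mathcal S_\mu$, it suffices to treat $i=1$. Let $v=\chi_1(u)$, with multipliers $c$ as in (2.4).

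*Step 1: localization.* Let

$$J=\{j:g_j(\bar v)=0\},\qquad\bar D_j=\{d\in D_j:d^T\bar v=\Lambda_j(\bar v)\},\qquad L_j(w)=\max_{d\in\bar D_j}d^Tw.$$

There is an open neighborhood $U$ of $\bar v$ such that, whenever $\bar v+w\in U$, we have $\Lambda_j(\bar v+w)=\Lambda_j(\bar v)+L_j(w)$ for all $j$, and $g_j(\bar v+w)>0$ for $j\notin J$. By Lemma 1(iii), for small $\mu$ we have $v\in U$, and $r_j(v,u)>0$ for $j\notin J$. Thus $c_j=0$ outside $J$. From now on, $j$ ranges over $J$.

Put $f'=f-\bar v$. For $\gamma\in\mathbb R^J_+$ and $\eta\in\mathbb R^J$, consider the problem with given friction bounds $\gamma$,

$$W(\gamma,\eta)=\operatorname*{argmin}_w\Big\{\tfrac12\|w-f'\|^2+\sum_j\gamma_jL_j(w):\ n_j^Tw+\eta_j\ge0\ \ \forall j\Big\}. \tag{4.14}$$

It is feasible by disassemblability, and it has a unique solution. For $z=(c,\beta)$, where $\beta_{jd}$ is indexed by $j\in J$ and $d\in\bar D_j$, set

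$$H(z)=f'+\sum_jc_jn_j-\sum_{j,d}\beta_{jd}\,d.$$

A feasible $w$ solves (4.14) if and only if some $z\ge0$ satisfies

$$H(z)=w,\quad\sum_d\beta_{jd}=\gamma_j,\quad c_j(n_j^Tw+\eta_j)=0,\quad\beta_{jd}\big(L_j(w)-d^Tw\big)=0. \tag{4.15}$$

These conditions describe a finite union of polyhedra. By (P), the map $W$ is Lipschitz. It does not depend on $\mu$.

Now take $\eta_j=\mu(\Lambda_j(u)-\Lambda_j(v))$, so that

$$\|\eta\|\le C\mu\|v-u\|\le C\mu.$$

Expand each $\tau_j$ in (2.4) as a convex combination of maximizing vectors in $\bar D_j$. This yields a point $z^0=(c^0,\beta^0)\ge0$, with $c^0=c$, such that

$$\sum_d\beta^0_{jd}=\mu c_j^0,\qquad H(z^0)=v-\bar v=W(\mu c^0,\eta).$$

*Step 2: the multiplier sets for $\eta=0$.* Define

$$Z(\gamma)=\Big\{z\ge0:\ \sum_d\beta_{jd}=\gamma_j\ \ \forall j,\quad H(z)=W(\gamma,0)\Big\}.$$

This set is nonempty by (4.15). We claim that each of its points satisfies the complementarity conditions in (4.15) for $\eta=0$. Indeed, for $w=W(\gamma,0)$ and $z\in Z(\gamma)$,

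$$\sum_jc_jn_j^Tw+\sum_{j,d}\beta_{jd}\big(L_j(w)-d^Tw\big)=(w-f')^Tw+\sum_j\gamma_jL_j(w).$$

The right side does not depend on $z$, and it vanishes because some $z$ satisfies (4.15). Every term on the left is nonnegative, so the claim follows.

The multiplier sets $Z(\gamma)$ are thus described by linear systems with one fixed matrix, and (H) applies to all of them with one constant.

*Step 3: correction of the friction bounds.* Given $z^m=(c^m,\beta^m)$, let $z^{m+1}$ be the point of $Z(\mu c^m)$ nearest to it. By (H) and the Lipschitz continuity of $W$,

$$\|z^1-z^0\|\le C\|W(\mu c^0,\eta)-W(\mu c^0,0)\|\le C\|\eta\|.$$

For $m\ge1$ we have $z^m\in Z(\mu c^{m-1})$. The same two facts give, for small $\mu$,

$$\|z^{m+1}-z^m\|\le C\mu\|c^m-c^{m-1}\|\le\tfrac12\|z^m-z^{m-1}\|.$$

Hence $z^m$ converges to a point $z^*=(c^*,\beta^*)\in Z(\mu c^*)$, with $\|z^*-z^0\|\le C\|\eta\|$.

Put $v^*=\bar v+H(z^*)$. Then $\|v^*-v\|\le C\|\eta\|$, so $v^*=\bar v+O(\sqrt\mu)$ lies in $U$ for small $\mu$. By Step 2, $z^*$ satisfies (4.15) with $\gamma=\mu c^*$ and $\eta=0$. Since $v^*\in U$, these conditions, with zero impulses outside $J$, give (2.1). Thus $v^*\in\mathcal S_\mu$ and $\|v^*-v\|\le C\mu\|v-u\|$. $\square$

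The lemma recovers the linear convergence stated in [2] when uniqueness is taken as a hypothesis.

**Corollary 1.** *For small $\mu$, if $\mathcal S_\mu=\{v^*\}$, then the iterates of either algorithm satisfy $\|v_{k+1}-v^*\|\le C\mu\|v_k-v^*\|$ for all $k$.*

*Proof.* Let $\delta=\|\chi_1(v_k)-v_k\|$. Lemma 3 with $i=1$ gives $\delta\le C\mu\delta+\|v_k-v^*\|$. Hence $\delta\le2\|v_k-v^*\|$ for small $\mu$, and a second application of Lemma 3 completes the proof. $\square$

### 4.2. The order of the kth iterate

Lemmas 1 and 3 alone give the exponent $\frac52$ at the third iteration. The following observation raises it to $3$.

**Lemma 4.** *Let $u(\mu)$ be a rational vector function of $\mu$ on some interval $(0,\mu_1)$. Then $\chi_1(u(\mu))$ and $R(u(\mu))$ are rational on some interval $(0,\mu_2)$.*

*Proof.* A rational function has constant sign, or is identically zero, immediately to the right of $0$. Hence each $\Lambda_j(u(\mu))$ is rational there. Each of (2.2) and (2.3) is then the projection of $f$ onto a nonempty set $\{v:G(\mu)v\ge b(\mu)\}$, with $G$ and $b$ rational.

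For each $\mu$, a multiplier can be chosen with support in a linearly independent set $I$ of active rows, possibly empty. The projection is then

$$f+G_I^T(G_IG_I^T)^{-1}(b_I-G_If).$$

Whether a given $I$ works is decided by the signs of finitely many rational functions: a determinant, the multipliers and the slacks. There are finitely many sets $I$, so one of them works throughout some interval $(0,\mu_2)$. $\square$

**Theorem 2.** *For every disassemblable configuration with polyhedral friction cones, there are $C$ and $\mu_0>0$ such that the iterates of LCP1 and of LCP2 satisfy*

$$\operatorname{dist}(v_k,\mathcal S_\mu)\le C\mu^{\min\{k,3\}}\qquad\text{for all }k\ge1\text{ and }0<\mu\le\mu_0.$$

*Proof.* Put $\rho_k=\operatorname{dist}(v_k,\mathcal S_\mu)$ and $\delta_k=\|\chi_1(v_k)-v_k\|$. The set $\mathcal S_\mu$ is closed, because $\chi_1$ is continuous on $B$. We use Lemma 3, and we apply Lemma 1(ii) to $v_k$ and a nearest point of $\mathcal S_\mu$. This gives

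$$\rho_{k+1}\le C\mu\delta_k,\qquad\delta_k\le\rho_k+C\sqrt{\mu\rho_k}. \tag{4.16}$$

Starting from $\delta_0=O(1)$, we obtain in turn

$$\rho_1=O(\mu),\qquad\delta_1=O(\mu),\qquad\rho_2=O(\mu^2),\qquad\delta_2=O(\mu^{3/2}).$$

By Lemma 4, the vector $\chi_1(v_2)-v_2$ is rational in $\mu$ for small $\mu$. Each nonzero component has integer order at $0$, so in fact $\delta_2=O(\mu^2)$. Therefore $\rho_3=O(\mu^3)$.

By (4.16), there is a constant $C_1$ such that

$$\rho_{k+1}\le C_1\big(\mu\rho_k+\mu^{3/2}\sqrt{\rho_k}\big).$$

Choose $K\ge4C_1^2$ with $\rho_3\le K\mu^3$, and require $\mu\le1/(2C_1)$. If $\rho_k\le K\mu^3$, then $\rho_{k+1}\le(C_1\mu K+C_1\sqrt K)\mu^3\le K\mu^3$. Induction completes the proof. $\square$

## 5. A configuration that attains the bound

The construction has two ingredients. First, a pair of loaded contacts with gaps $h\pm\xi$ and slips $s\pm\zeta$ forces $\xi=\mu\nabla\zeta$ in (2.6), whereas it forces $\xi=0$ in (2.1). Second, four contacts with a common normal compete for one load. In the iteration, the load goes to the contact chosen by a second difference of the velocities. We arrange that this choice visits the four contacts cyclically.

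### 5.1. The mechanism

We index vectors in $\mathbb R^4$ by $0,1,2,3$, and we write $e_k$ for the unit vector with index $k\bmod4$. Let

$$A=\begin{pmatrix}1&-1&-9&-2\\-2&1&-1&-9\\-9&-2&1&-1\\-1&-9&-2&1\end{pmatrix},\qquad a=\begin{pmatrix}1/2\\0\\1/4\\0\end{pmatrix}.$$

Direct computation gives

$$\begin{aligned}A^Ta&=-\tfrac14(7,4,17,5)^T,\\ A^T(e_k-2e_{k-1}+e_{k-2})&=-6e_k+15e_{k+1}-4e_{k+2}-5e_{k+3}.\end{aligned}\tag{5.17}$$

The velocity has 18 orthonormal coordinates: four scalars $s,y,q,q'$, two vectors $x,p\in\mathbb R^4$, and a separate scalar $h$ for each of the six pairs

$$(\xi,\zeta)=(p^{(i)},x^{(i)})\ \ (i=0,\dots,3),\qquad(\xi,\zeta)=(q,\,s/2),\qquad(\xi,\zeta)=(q',q).$$

The free velocity has $s=25$, $x=-a$, $y=-1$, every $h=-1$, and $p=0$, $q=q'=0$. The 31 planar contacts are listed in Table 1.

**Table 1.** Contacts of the mechanism

| Contacts | Number | Gap | Slip |
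|---|---|---|---|
| Drive stop | 1 | $1-s$ | $0$ |
| Stops | 4 | $x^{(i)}+a^{(i)}$ | $0$ |
| Pairs | 12 | $h\pm\xi$ | $s\pm\zeta$ (same sign) |
| Selectors | 4 | $y$ | $s-(A^Tp)^{(j)}$ |
| Idle contacts | 10 | $1+y$ | $s\pm p^{(i)}$, $s\pm q'$ |

All gap terms $\Delta_j$ are nonnegative. The vector with $s=-1$, with $x^{(i)}=y=h=1$, and with $p=0$, $q=q'=0$ opens every contact at unit rate. The configuration is therefore disassemblable. The frictionless solution has $s=1$, $x=-a$, and all other coordinates zero.

These data arise from a system in the model of [2], with time step $1$. For each contact, take a particle of mass $\epsilon$ at height $\Delta_j$ above a rough floor. Add 18 sliders of unit mass, and write their velocity vector as $Qv$, where

$$Q=\Big(I-\epsilon\sum_j(n_jn_j^T+t_jt_j^T)\Big)^{1/2}.$$

This matrix is positive definite for a fixed small $\epsilon>0$. Ideal linear joint constraints give particle $j$ the horizontal velocity $t_j^Tv$ and the vertical velocity $n_j^Tv$. The joint constraints are independent, and the total kinetic energy is $\frac12\|v\|^2$.

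### 5.2. The iterates of LCP1

Set $s_0=0$, and $s_k=1$ for $k\ge1$. Starting from $X_{-1}=X_0=a$, define for $k\ge1$

$$X_k=\frac{\mu^2m_k}{1+\mu^2}\,e_k,\qquad\sigma_k=A^T\nabla^2X_k,\qquad m_k=1+\mu\nabla s_k-\mu^2e_k^T\sigma_k. \tag{5.18}$$

These relations determine $m_k$, because they are equivalent to

$$\Big(1+\frac{\mu^4}{1+\mu^2}\Big)m_k=1+\mu\nabla s_k+\mu^2e_k^TA^T(2X_{k-1}-X_{k-2}).$$

For small $\mu$, induction gives $\|X_k\|\le1$ and $m_k=1+O(\mu)$.

Let $\hat v_0=0$. For $k\ge1$, let $\hat v_k$ have the coordinates

$$s_k=1,\quad x_k=X_k-a,\quad y_k=m_k-1,\quad h_k=\mu\nabla s_k,\quad\xi_k=\mu\nabla\zeta_k, \tag{5.19}$$

where the last two formulas apply to each pair. In particular, $p_k=\mu\nabla X_k$ for all $k\ge0$. Every $h_k$, $\xi_k$ and $y_k$ is $O(\mu)$. For small $\mu$ and $k\ge1$, all slips that are not identically zero are therefore positive.

**Lemma 5.** *For small $\mu$, the iterates of LCP1 are the vectors $\hat v_k$.*

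*Proof.* We verify (2.6) for each $k\ge1$ by exhibiting the impulses. The idle contacts have slack $1+O(\mu)$ and receive zero impulse.

*Selectors.* By (5.18), selector $j$ has slack

$$y_k-\mu\nabla s_k+\mu\,e_j^TA^T\nabla p_k=\mu^2(e_j-e_k)^T\sigma_k.$$

By (5.17),

$$\sigma_1=\tfrac14(7,4,17,5)^T+O(\mu^2),\qquad\sigma_2=-\tfrac14(7,4,17,5)^T+O(\mu^2),$$

$$\sigma_k=\mu^2(-6e_k+15e_{k+1}-4e_{k+2}-5e_{k+3})+O(\mu^3)\qquad(k\ge3).$$

In each case the smallest entry of $\sigma_k$ has index $k\bmod4$. Thus all four slacks are nonnegative, and that of selector $k\bmod 4$ vanishes. We give this selector the impulse $m_k>0$ and the others zero. This satisfies the momentum equation $y_k=-1+m_k$.

*Pairs.* Both slacks of each pair vanish by (5.19). The momentum equation for $h$ requires the two impulses to have sum $1+h_k$. We choose their difference, the $+$ impulse minus the $-$ impulse, as follows. For the four pairs $(p^{(i)},x^{(i)})$, take the components of

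$$d=p_k-\mu m_kAe_k.$$

For $(q,s/2)$ take $q_k+\mu q_k'$, and for $(q',q)$ take $q_k'$. These choices satisfy the momentum equations for $p$, $q$ and $q'$. All the differences are $O(\mu)$, so all twelve impulses are positive.

*Stops.* Their slacks are the components of $X_k\ge0$. If $b\in\mathbb R^4$ is the vector of their impulses, the momentum equation for $x$ is $X_k=b-\mu d$. It holds with

$$b=(1+\mu^2)X_k-\mu^2X_{k-1}-\mu^2m_kAe_k=\mu^2\big(m_k(I-A)e_k-X_{k-1}\big).$$

We have $e_k^TX_{k-1}=0$; for $k=1$ this uses $a^{(1)}=0$. Hence $e_k^Tb=0$, as complementarity requires. The off-diagonal entries of $A$ are at most $-1$, so every other component of $b$ is at least $\mu^2(m_k-\frac12)>0$.

*Drive stop.* Its slack is zero. The momentum equation for $s$ gives it the impulse $24+O(\mu)>0$. $\square$

### 5.3. The iterates of LCP2

The idle contacts carry no impulse in LCP1. Their purpose is to keep the second quadratic program of LCP2 from changing any slip.

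**Lemma 6.** *For small $\mu$ and $k\ge1$, the $k$th iterate of LCP2 has the same coordinates $s,x,p,q,q'$ as $\hat v_k$.*

*Proof.* Obtain $v$ from $\hat v_k$ by setting $y=0$, and $h=|\xi|$ in each pair. All gaps of $v$ are nonnegative, and $\Lambda(v)=\Lambda(\hat v_k)$. We show that $v=R(\hat v_k)$ by verifying (2.5). Every slip bound is tight, so any $\beta_j\ge0$ is allowed, with $\tau_j=t_j$.

Give one selector the normal impulse $1$. In each pair, give the normal impulse $1+|\xi|$ to a contact whose gap vanishes. Set all other normal impulses to zero, except at the drive stop. The equations for $y$ and for every $h$ now hold.

Let $z$ be any of the ten coordinates in $x,p,q,q'$. For small $\mu$, its equation is violated by at most $2$. Both $s+z$ and $s-z$ occur as slips in Table 1. A multiplier $\beta_j\in[0,2]$ on one of these two contacts corrects the equation for $z$, and it affects no other equation except the one for $s$.

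The equation for $s$ now gives the drive stop the impulse $24-\sum_j\beta_j\ge4$. Its gap is zero, so (2.5) holds.

The value $\chi_1(u)$ depends on $u$ only through $\Lambda(u)$. By Lemma 5 and induction, the $k$th iterate of LCP2 is therefore $R(\hat v_k)$. $\square$

### 5.4. The lower bound

**Theorem 3.** *For the disassemblable configuration of Section 5.1, there is $\mu_0>0$ such that the iterates of LCP1 and of LCP2 satisfy*

$$\operatorname{dist}(v_k,\mathcal S_\mu)\ge\tfrac12\mu^{\min\{k,3\}},\qquad\|v_{k+1}-v_k\|\ge\mu^2$$

*for all $k\ge1$ and $0<\mu\le\mu_0$. In particular, neither algorithm converges, and no accumulation point of either is a velocity solution.*

*Proof.* Let $v^*\in\mathcal S_\mu$. By Lemma 1, its impulses are bounded and $v^*=\bar v+O(\sqrt\mu)$. In each pair, the momentum equations show that the two impulses have sum $1+h=1+O(\sqrt\mu)$ and difference $\xi+O(\mu)=O(\sqrt\mu)$. Both impulses are therefore positive, so $h+\xi=h-\xi=0$. Thus every solution has $p=0$ and $q=q'=0$.

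By Lemmas 5 and 6, the iterates of both algorithms have

$$q_1=\tfrac12\mu,\qquad q_2'=-\tfrac12\mu^2.$$

For $k\ge2$, they also have

$$\|\nabla x_k\|=\sqrt2\,\mu^2(1+O(\mu)),\qquad\|p_k\|=\mu\|\nabla x_k\|.$$

The values of $q_1$ and $q_2'$ prove the distance bound for $k=1$ and $k=2$. The value of $\|p_k\|$ proves it for $k\ge3$. The value of $\|\nabla x_{k+1}\|$ proves the bound on the steps. $\square$

## 6. Conclusions

We have determined what disassemblability guarantees for the two algorithms of [2] as the friction coefficient tends to zero. For fixed data and polyhedral cones, three iterations bring the velocity within $O(\mu^3)$ of a solution, and all later iterates stay that close. One mechanism shows that the exponent $\min\{k,3\}$ cannot be increased for any $k$. Because that lower bound holds for every iterate, no stopping rule avoids it, even one that allows the number of iterations to grow as $\mu$ decreases.

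Anitescu and Hart also ask when one of their algorithms should be preferred to the other. The second quadratic program in LCP2 restores geometric feasibility, but it does not improve the worst-case order. When the velocity solution is unique and the friction is small, both algorithms converge linearly.

The constants and friction thresholds in our upper bounds depend on the geometry, the masses and the load, and the proofs use polyhedrality. The lower bound concerns the two algorithms as they are defined in [2]; it does not cover damped or proximal variants. The mechanism that attains it uses joints and positive gaps. The washer needs neither, but it shows only that LCP1 fails to converge. We leave open whether the exponent $3$ is also the limit for jointless systems in which every gap term is zero.
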